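# A Short Proof of the Khanh–Tuan Optimality Conditions for Nonsmooth Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the optimality conditions of Khanh and Tuan for finite-dimensional multiobjective problems with a cone constraint, under the original hypotheses. At second order, these are continuous differentiability and cones with nonempty interiors for necessity, and calm derivatives for sufficiency. The necessary conditions of both orders come from one algebraic identity and one separation, with no compactness argument and no tangent sets. The second-order sufficient condition follows from one estimate of the remainder.

**Key Words.** Multiobjective optimization, Fritz John multipliers, weak efficiency, firm efficiency, Hadamard directional derivatives, separation.

## 1. Introduction

Multiplier rules for nonsmooth problems are usually obtained in two stages: optimality is first expressed through local approximations of sets, and the result is then dualized. For cone constraints, conditions in terms of Dini derivatives were obtained in Refs. 1-2. Khanh and Tuan (Ref. 3) used Hadamard derivatives and weakened the Lipschitz assumptions of those papers. Later work treats equality constraints (Ref. 4), $\ell$-stable data (Ref. 5) and infinite-dimensional spaces (Ref. 6).

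Other methods have been applied to related statements. Refs. 7-8 combine sets of second-order variations with the Dubovitskii–Milyutin scheme. Ref. 9 has short proofs of conditions stated through the derivatives of a scalarizing function. Ref. 10 proposes an approach by Kakutani's theorem, with twice differentiable data at second order.

Given $f:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^k$ and closed convex cones $C\subseteq\mathbb R^m$, $K\subseteq\mathbb R^k$, we study

$$\text{(P)}\qquad \min f(x),\ \text{ s.t. } g(x)\in -K.$$

The main result of Ref. 3 is the pair of second-order conditions in its Theorems 4.1 and 4.2. We prove both at full strength, together with the first-order Theorems 3.1 and 3.2. We keep these four theorem numbers and use no result of Ref. 3.

The main simplification concerns necessity. In Ref. 3, derivatives are separated from an enlarged cone built from $K$ and $g(x_0)$, and much of the work lies in returning from that cone to feasible points. We leave $C\times K$ unchanged and add the line through $(0,g(x_0))$ to the set of derivatives instead. Feasibility can then be read off from identity (4) below, and the added line forces complementary slackness. For sufficiency we keep the usual argument by contradiction, but need only one estimate and no dual formula for the signed distance.

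Section 2 fixes the notation and states the two textbook facts that we use. Section 3 contains two short propositions and the first-order conditions. Section 4 derives the second-order conditions from the same propositions and compares the proofs with earlier ones.

## 2. Preliminaries

The definitions are those of Ref. 3. Throughout, $x_0$ is feasible, i.e. $g(x_0)\in-K$. It is a *local weakly efficient point* if no feasible $x$ near $x_0$ satisfies $f(x)-f(x_0)\in-\operatorname{int}C$.

Let $D(y,M)=d(y,M)-d(y,\mathbb R^m\setminus M)$ be the signed distance, and let $\varphi(x)=D(f(x)-f(x_0),-C)$. We call $x_0$ a *local firm efficient point of order* $\alpha>0$ if, for some $\kappa>0$ and all feasible $x$ near $x_0$,

$$\varphi(x)\ge\varphi(x_0)+\kappa\|x-x_0\|^\alpha .$$

If $C=\mathbb R^m$, then $\varphi\equiv-\infty$ and this holds trivially. Otherwise $\varphi(x_0)=0$.

A star on a cone denotes its positive polar. With $K(g(x_0))=\{\gamma(z+g(x_0)):\gamma\ge0,\ z\in K\}$, put

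$$F(x)=(f(x)-f(x_0),\,g(x)),\qquad b=F(x_0)=(0,g(x_0)),$$

$$Q=C\times K,\qquad \Lambda=C^*\times K(g(x_0))^* .$$

For $\lambda=(c^*,k^*)$ and $w=(y,z)$ we write $\langle\lambda,w\rangle=\langle c^*,y\rangle+\langle k^*,z\rangle$. Then

$$b\in-Q,\qquad C\times K(g(x_0))\subseteq Q+\mathbb Rb,\qquad \Lambda=\{\lambda\in Q^*:\langle\lambda,b\rangle=0\}. \tag{1}$$

The first two relations are immediate. For the third, suppose that $\langle k^*,z+g(x_0)\rangle\ge0$ for all $z\in K$. The choices $z=0$ and $z=-2g(x_0)$ give $\langle k^*,g(x_0)\rangle=0$, and hence $k^*\in K^*$. The converse is clear.

**Definition 2.1.** The *Hadamard derivative* $DF(x_0,u)$ is the set of all limits of

$$t_j^{-1}\big(F(x_0+t_ju_j)-b\big)$$

with $t_j\to0^+$ and $u_j\to u$. If $F$ is Fréchet differentiable at $x_0$, the *second-order Hadamard derivative* $D_2F(x_0,u)$ is the set of all limits, along such sequences, of

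$$2t_j^{-2}\big(F(x_0+t_ju_j)-b-t_jF'(x_0)u\big).$$

Requiring $u_j=u$ gives the *second-order Dini derivative* $d_2F(x_0,u)\subseteq D_2F(x_0,u)$.

These sets are also the derivatives of $(f,g)$, which differs from $F$ by a constant.

**Definition 2.2.** A map $H$ is *calm* at $x_0$ if $\|H(x)-H(x_0)\|\le L\|x-x_0\|$ for some $L>0$ and all $x$ near $x_0$.

We use the separation theorem and the mean value inequality in the following forms.

**Lemma 2.1** See Ref. 11, Theorems 11.3 and 11.7. If $\operatorname{int}Q\ne\emptyset$ and a nonempty convex set $E$ does not meet $-\operatorname{int}Q$, then some $\lambda\in Q^*\setminus\{0\}$ is nonnegative on $E$.

**Lemma 2.2** See Ref. 12, Section 8.5. If a map $r$ is differentiable with $\|r'\|\le M$ at every point of a segment $[h,\bar h]$, then $\|r(h)-r(\bar h)\|\le M\|h-\bar h\|$.

## 3. First-Order Optimality Conditions

The first proposition supplies the multipliers at both orders.

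**Proposition 3.1.** Let $x_0$ be a local weakly efficient point of (P), let $\operatorname{int}Q\neq\emptyset$, and let $a\in-Q+\mathbb Rb$. Let $S\subseteq\mathbb R^m\times\mathbb R^k$ be nonempty and convex. Assume that for each $w\in S$ there are $x_j\to x_0$, $t_j\to0^+$, $s_j\to0^+$ and $w_j\to w$ with

$$F(x_j)=b+t_ja+s_jw_j. \tag{2}$$

Then some $\lambda\in\Lambda\setminus\{0\}$ is nonnegative on $S$.

**Proof.** We claim that

$$(S+\mathbb Rb)\cap(-\operatorname{int}Q)=\emptyset. \tag{3}$$

Suppose that $w+\sigma b\in-\operatorname{int}Q$ with $w\in S$ and $\sigma\in\mathbb R$. Write $a=-q-\gamma b$ with $q\in Q$ and $\gamma\in\mathbb R$. Then (2) reads

$$F(x_j)=\big[(1-\gamma t_j-\sigma s_j)\,b-t_jq\big]+s_j(w_j+\sigma b). \tag{4}$$

For large $j$, the bracket lies in $-Q$, because $b\in-Q$ and its coefficient tends to $1$, while the last term lies in $-\operatorname{int}Q$. Thus $F(x_j)\in-\operatorname{int}Q$. So $x_j$ is feasible and $f(x_j)-f(x_0)\in-\operatorname{int}C$, contrary to weak efficiency.

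By (3) and Lemma 2.1, some $\lambda\in Q^*\setminus\{0\}$ is nonnegative on $S+\mathbb Rb$. This forces $\langle\lambda,b\rangle=0$, so $\lambda\in\Lambda$ by (1). □

**Theorem 3.1** (Necessary condition of order 1). Let $x_0$ be a local weakly efficient point of (P). For every $u\in\mathbb R^n$ and $w\in DF(x_0,u)$, there is $\lambda\in\Lambda\setminus\{0\}$ with $\langle\lambda,w\rangle\ge0$.

**Proof.** If $\operatorname{int}Q\ne\emptyset$, apply Proposition 3.1 with $a=0$, $S=\{w\}$, $x_j=x_0+t_ju_j$ and $s_j=t_j$, where $t_j,u_j$ generate $w$. Otherwise, some $\lambda\neq0$ vanishes on $Q$. Then $\pm\lambda\in\Lambda$ by (1), and one of the two signs works. □

The second proposition serves both sufficient conditions.

**Proposition 3.2.** If $x_0$ is not a local firm efficient point of order $\alpha$, then there are $t_j\to0^+$ and unit vectors $u_j\to u$ such that

$$\limsup_{j\to\infty}\ t_j^{-\alpha}\langle\lambda,F(x_0+t_ju_j)-b\rangle\le0,\qquad\forall\lambda\in\Lambda. \tag{5}$$

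**Proof.** Here $C\ne\mathbb R^m$, so $\varphi(x_0)=0$. Hence there are feasible points $x_j=x_0+t_ju_j$ with $t_j\to0^+$, $\|u_j\|=1$ and $\varphi(x_j)<t_j^\alpha/j$. Since $d(\cdot,-C)=\max\{D(\cdot,-C),0\}$, it follows that $F(x_j)\in-Q+o(t_j^\alpha)$. By (1), each $\lambda\in\Lambda$ is nonpositive on $-Q$ and vanishes at $b$, which gives (5). Finally, pass to a subsequence along which $u_j$ converges. □

**Theorem 3.2** (Sufficient condition of order 1). Let $f$ and $g$ be calm at $x_0$. Assume that for every unit vector $u$ and every $w\in DF(x_0,u)$, some $\lambda\in\Lambda$ satisfies $\langle\lambda,w\rangle>0$. Then $x_0$ is a local firm efficient point of order 1.

**Proof.** Otherwise, apply Proposition 3.2 with $\alpha=1$. By calmness, the quotients $t_j^{-1}(F(x_0+t_ju_j)-b)$ are bounded, so they have a cluster point $w\in DF(x_0,u)$. By (5), $\langle\lambda,w\rangle\le0$ for all $\lambda\in\Lambda$, a contradiction. □

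## 4. Second-Order Optimality Conditions

As in Ref. 3, $f$ and $g$ are now continuously differentiable at $x_0$: their Fréchet derivatives exist near $x_0$ and are continuous at $x_0$. Put

$$A=F'(x_0),\qquad r(h)=F(x_0+h)-b-Ah,\qquad \omega(\rho)=\sup_{\|h\|\le\rho}\|F'(x_0+h)-A\|.$$

Then $\omega(\rho)\to0$ as $\rho\to0^+$. For small $\rho$, Lemma 2.2 gives

$$\|r(h)-r(\bar h)\|\le\omega(\rho)\,\|h-\bar h\|\qquad\text{whenever } \|h\|,\|\bar h\|\le\rho. \tag{6}$$

For $\lambda=(c^*,k^*)$, the equation $\lambda\circ A=0$ means $c^*\circ f'(x_0)+k^*\circ g'(x_0)=0$.

**Theorem 4.1** (Necessary condition of order 2). Let $C$ and $K$ have nonempty interiors, and let $x_0$ be a local weakly efficient point of (P).

(i) There is $\lambda\in\Lambda\setminus\{0\}$ with $\lambda\circ A=0$.

(ii) If $Au\in-(C\times K(g(x_0)))$ and $w\in D_2F(x_0,u)$, then there is $\lambda\in\Lambda\setminus\{0\}$ with $\lambda\circ A=0$ and $\langle\lambda,w\rangle\ge0$.

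**Proof.** Part (i) is the case $u=0$, $w=0$ of (ii). For (ii), let $t_j,u_j$ generate $w$ and put $s_j=t_j^2/2$. For each $v\in\mathbb R^n$, (6) yields

$$\begin{aligned}F(x_0+t_ju_j+s_jv)&=F(x_0+t_ju_j)+s_jAv+o(s_j)\\&=b+t_jAu+s_j\big(w+Av+o(1)\big).\end{aligned}$$

By (1), $Au\in-Q+\mathbb Rb$. So Proposition 3.1, with $a=Au$, gives $\lambda\in\Lambda\setminus\{0\}$ that is nonnegative on the affine set $S=w+A\mathbb R^n$. This says precisely that $\lambda\circ A=0$ and $\langle\lambda,w\rangle\ge0$. □

**Remark 4.1.** (i) Ref. 3 states part (ii) for those $u$ for which $-Au$ is a noninterior point of $C\times K(g(x_0))$, so its theorem is included. The proof there has four stages:

- a feasibility lemma, proved by a finite covering of the unit sphere of $K^*$ (its Lemma 2.3);
- a condition on the contingent cone of an image set (its Proposition 3.1);
- a primal second-order condition on a convex hull, with separate arguments for $f$ and $g$ (its Proposition 4.1);
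- a separation for each of the two parts.

Here the first three stages are replaced by identity (4) and the expansion just displayed, and one separation suffices. The interior of $K(g(x_0))$ never appears. Nor do we need the variation sets and their duals that Refs. 7-8 use for their more general constraints. We have not made a step-by-step comparison with the extensions in Refs. 4-6.

(ii) Several ingredients are known. The cone $K+\mathbb Rg(x_0)$ is classical (Ref. 13). So is the parabolic correction $s_jv$ (Ref. 14), which Ref. 3 also uses. The map $F$ underlies the scalarization in Ref. 9, and Remark 3.5 of Ref. 8 obtains a first-order rule from the zero direction.

The closest relatives of (4) are the formula for second-order variations of a convex set in a radial direction (Ref. 7; see Lemma 2.15 of Ref. 8) and equation (10) of Ref. 3. The latter absorbs the first-order multiple of $g(x_0)$ in a factor $1-\gamma t_j$ and then calls on the feasibility lemma. Absorbing $\sigma s_j$ in the same factor, and separating as in (3), makes that lemma unnecessary.

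Identity (4) needs $a$ to lie in $-Q+\mathbb Rb$ itself. The next example, an instance of the envelope-like effect of Ref. 15, shows that the cone in Theorem 4.1(ii) cannot be replaced by its closure.

**Example 4.1.** Let $C=\mathbb R_+$, $K=\{z\in\mathbb R^3:z_1,z_3\ge0,\ z_1z_3\ge z_2^2\}$ and

$$f(x_1,x_2)=x_2-x_1^2,\qquad g(x_1,x_2)=-(1,x_1,x_2).$$

Feasibility means $x_2\ge x_1^2$, so $x_0=0$ is a minimizer. One has $K(g(x_0))=\{z:z_3>0\}\cup\{z:z_2=z_3=0\}$. The nonzero $\lambda\in\Lambda$ with $\lambda\circ A=0$ are $(\mu,(0,0,\mu))$ with $\mu>0$.

For $u=(1,0)$, the vector $Au=(0,(0,-1,0))$ lies in the closure of $-(C\times K(g(x_0)))$. However, $w=(-2,(0,0,0))$ belongs to $D_2F(x_0,u)$, and $\langle\lambda,w\rangle=-2\mu<0$.

**Theorem 4.2** (Sufficient condition of order 2). Let $f'$ and $g'$ be calm at $x_0$. Assume that each unit vector $u$ satisfies at least one of the following conditions.

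(i) Some $\lambda\in\Lambda$ satisfies $\langle\lambda,Au\rangle>0$.

(ii) For every $w\in d_2F(x_0,u)$, some $\lambda\in\Lambda$ satisfies $\lambda\circ A=0$ and $\langle\lambda,w\rangle>0$.

Then $x_0$ is a local firm efficient point of order 2.

**Proof.** Otherwise, apply Proposition 3.2 with $\alpha=2$. We have

$$F(x_0+t_ju_j)-b=t_jAu_j+r(t_ju_j). \tag{7}$$

Dividing by $t_j$ and using (5), we get $\langle\lambda,Au\rangle\le0$ for all $\lambda\in\Lambda$. So (i) fails at $u$.

By calmness, $\omega(\rho)\le L\rho$ for some $L$ and all small $\rho$. Since $r(0)=0$, (6) gives, for large $j$,

$$\|r(t_ju)\|\le Lt_j^2,\qquad \|r(t_ju_j)-r(t_ju)\|\le Lt_j^2\|u_j-u\|.$$

Hence, along a subsequence, $2t_j^{-2}r(t_ju)$ converges to some $w\in d_2F(x_0,u)$, and $2t_j^{-2}r(t_ju_j)$ has the same limit. For every $\lambda\in\Lambda$ with $\lambda\circ A=0$, (5) and (7) now give $\langle\lambda,w\rangle\le0$. So (ii) fails at $u$ as well, a contradiction. □

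**Remark 4.2.** Theorem 4.2 of Ref. 3 assumes either (i) for all unit $u$, or, for all unit $u$, a criticality condition together with (ii) for $D_2F(x_0,u)$. Since $d_2F\subseteq D_2F$, both cases are covered. The Dini versions of both theorems, noted in Remark 4.1 of that paper, are covered too.

The argument in Ref. 3 also works one direction at a time, so we do not claim this formulation as new. The comparison of $u_j$ with $u$ under calmness or a similar stability assumption is also known; see Refs. 3, 9 and 16. The saving here is more modest than for necessity. Inequality (6) replaces the separate mean value computations of Ref. 3, and the dual representation of the signed distance is not needed.
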